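# HOW DEEP MUST AGGREGATION GO WHEN RECORDS ARE ALLOCATED AT RANDOM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a pooled sample is divided among $K$ clients, a conditional-independence (CI) query may be supportable only by a coalition. The size of the smallest such coalition is its formation depth. Its law has so far been derived for a fixed number of rare cells on one probability scale. We ask how far two random allocations of the same records can disagree about this depth, for an arbitrary table and an arbitrary monotone readiness rule. As $K\to\infty$, the answer is a factor of two. The supports of limiting depth distributions are exactly the integer intervals $\{b,\dots,c\}$ with $c\le 2b$. A first moment suffices for recovery: for fixed $b$, if the expected number of ready $b$-client coalitions is much larger than $K^{-1/2}$, then some $2b$ clients are ready with high probability. Our failure bound is optimal up to a constant in the exponent. At every depth, the first moment determines the median up to an absolute constant, and the variance is at most twice the mean. In particular, two-client aggregation recovers every fixed-size repair whose local readiness is bounded away from zero.

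## 1 Introduction

Chance can decide which evidence a consortium is able to use. Suppose a test needs patients from several small subgroups, and a registry is distributed at random among many hospitals. One allocation may place all the subgroups in a single hospital. Another may scatter them, so that hospitals must combine their counts. A consortium that fixes its coalition size in advance needs to know how much worse the second allocation can be. *If $b$ hospitals suffice after a moderately lucky allocation, how many suffice after almost every allocation?*

Anonymous (2026) introduced formation depth to study *exact repairs*, the sets of CI queries that settle a causal target. That work constructs allocations with any prescribed recovery depth. Its experiments nevertheless recover at depth one or two. On CHILD/ChestXray, for example, the cheapest repair frontier rises from readiness $0.119$ at depth one to $1.000$ at depth two. The authors present this shallowness as an observation about their tasks. We prove that its asymptotic form holds for every pooled table.

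Our contributions are as follows.

- **A first moment bounds formation depth.** We prove an optimal tail bound at every depth $c\ge2b$ in terms of the probability that $b$ fixed clients are ready. It does not involve the number of records, cells, or alternative ways of being ready. A constant-factor version holds for unbounded $b$.
- **Two random allocations disagree by at most a factor of two.** This holds with high probability, uniformly over all readiness rules and depths. We classify the supports of limiting depth distributions and bound the variance by twice the mean.
- **Doubling the depth undoes a random reallocation.** On a fixed task, with high probability, everything formable at depth $b$ under one random allocation is formable at depth $2b$ under another.

## 2 Related Work

**Federated evidence formation.** FedC2SL (Wang et al., 2023) combines client statistics before a CI decision. The closest work is Anonymous (2026, Thm. 2 and Lem. 6), which limits the number of clients combined. It obtains the exact depth, including a critical Poisson-packing law, for finitely many equally rare cells with fixed thresholds. Its App. E.3 notes that even conditioning refinements can leave this regime. Our bounds need none of these restrictions. The example showing that our factor two is necessary is a fixed-table version of its critical regime.

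**Thresholds and random colourings.** Expectation-threshold theorems locate, up to a logarithm, the density at which a random set enters an increasing family (Frankston et al., 2021; Park & Pham, 2024). Here they describe a coalition chosen *before* the allocation. The difference can be polynomial: with two required cells of $\sqrt K$ records each, a fixed coalition needs order $\sqrt K$ clients, while two chosen clients suffice. Rainbow thresholds ask for a member with many colours (Bell et al., 2024; Aigner-Horev et al., 2026), whereas formation depth asks for few. Talagrand's discrete-convexity problem, whose solution was announced by OpenAI (2026), concerns covers by members of a high-probability family. First moments are known to locate optimal covers in particular random models (Wieland & Godbole, 2001; Arpino et al., 2024). We know of no earlier constant-factor result on the fewest colours needed for an arbitrary increasing family.

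**Proof techniques.** We use one-coordinate-at-a-time comparison in the style of McDiarmid (1980), the pairing argument for any-fit bin packing (Johnson, 1974), and a planted second moment. Overwriting a coordinate when this sharply raises a conditional probability is an idea from computational concentration (Etesami et al., 2020). The spectral gap behind our variance bound is due to Bristiel & Caputo (2021); see also Quattropani & Sau (2023). The main new step packs likelihood-ratio increments into clients online, while keeping $b$ clients available for ordinary records.

## 3 Problem Formulation

**Readiness rules.** Fix a pooled table with records $[N]$. A *readiness rule* is a non-empty family $\mathcal U\subseteq2^{[N]}$ that is closed under supersets and does not contain $\varnothing$. Its members are *ready*.

A pooled-ready CI query with positive cell thresholds gives such a rule: a set of records is ready when it meets every threshold. So does the requirement that one coalition support some exact repair within a given cost budget, however large the repair family is.

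**Random allocation.** An allocation $\chi:[N]\to[K]$ sends the records independently and uniformly to clients, as in Anonymous (2026, App. G.6). All probabilities are conditional on the table. Cor. 1 treats equal client sizes. Write $\mu_s$ for the law of a subset of $[N]$ containing each record independently with probability $s$.

**Definition 1 (Formation depth and first moment).** Put
$$D:=\min\{|C|:C\subseteq[K],\ \chi^{-1}(C)\in\mathcal U\},$$
$$q_b:=\mu_{b/K}(\mathcal U),\qquad \Xi_b:=\binom Kb q_b,\qquad b_*:=\min\{b\in[K]:\Xi_b\ge\tfrac12\}.$$

Thus $q_b$ is the probability that $b$ fixed clients are ready, and $\Xi_b$ is the expected number of ready $b$-client coalitions. A union bound gives
$$\Pr(D\le b)\le\Xi_b.\tag{1}$$

**Repairs.** Let $D_I$ be the depth of query $I$. Coalitions are query-specific, so a repair $\mathcal Q$ has depth $\max_{I\in\mathcal Q}D_I$. Its readiness $\rho^{(b)}(\mathcal Q)$ is the probability that this depth is at most $b$.

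At depth $b$, a query returns its correct label if $D_I\le b$ and abstains otherwise. Let $\mathrm{cost}^{(b)}_\chi$ be the least worst-case cost of an exact adaptive protocol on this interface, or $+\infty$ if there is none.

## 4 Formation Depth under Random Allocation

### 4.1 From Allocations to Independent Clients

For sets $S_1,\dots,S_K\subseteq[N]$, a *$(b,c)$-cover* is a pair $C\subseteq[K]$, $F\subseteq[N]$ with
$$|C|\ge b,\qquad |C|+|F|\le c,\qquad F\cup\bigcup_{k\in C}S_k\in\mathcal U.$$
We call the records in $F$ *fetched*. If each client $k$ holds $S_k$, a cover implies $D\le c$, because each fetched record costs at most one more client.

**Proposition 1 (Comparison).** *Let $b\in[K]$ and $0<r\le1/K$ with $br<1$, and define $p$ by $(1-p)^b=1-br$. In a partial allocation of rate $r$, each record independently goes to at most one client, and to each with probability $r$. A $(b,c)$-cover is at least as likely to exist in this model as among $K$ independent $\mu_p$-sets.*

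**Proposition 2 (Selection).** *For each integer $c\ge2$ there is $A_c\ge1$ with the following property. Let $1\le b\le c/2$ and $0<p<1$, and put*
$$s:=1-(1-p)^b,\qquad q:=\mu_s(\mathcal U),\qquad \Lambda:=A_c\,q^{-2/(c+1)}.$$
*Then $c\lceil c\Lambda\rceil$ independent $\mu_p$-sets admit a $(b,c)$-cover with probability at least $1/6$.*

Apps. A and B prove these propositions.

### 4.2 How a First Moment Bounds Formation Depth

**Theorem 1 (Optimal Recovery Bound).** *For each integer $c\ge2$ there is $\kappa_c>0$ such that, for all $N$, $K$, $\mathcal U$ and $b\in[K]$ with $2b\le c$,*
$$\Pr(D>c)\le2\exp\{-\kappa_cK\,q_b^{2/(c+1)}\}.\tag{2}$$
*In particular,*
$$\Pr(D>2b)\le2\exp\{-\kappa_{2b}(K\,\Xi_b^2)^{1/(2b+1)}\}.\tag{3}$$
*Conversely, let $1\le m\le K/(2c+2)$. A CI query with $c+1$ cells of $m$ records each and unit thresholds satisfies*
$$\Pr(D>c)\ge\exp\{-4(c+1)^2K\,q_b^{2/(c+1)}\}.\tag{4}$$

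**Remark 1 (Two-client recovery).** Suppose some hospital can run a test alone with probability $\varepsilon$. By (1) and (3), some pair can run it except with probability $2\exp\{-\kappa_2(\varepsilon^2K)^{1/3}\}$. In combinatorial terms, colour the vertices of any hypergraph at random with $K$ colours. If a monochromatic edge has probability much larger than $K^{-1/2}$, then an edge with at most two colours exists with high probability.

*Proof idea.* Conditioning a coalition on readiness costs $\log(1/q_b)$ in log-likelihood. Choosing a client from about $\Lambda$ candidates pays for $\log\Lambda$ of this cost. We reveal the records in order and pack the increments into bins of that capacity. An increment larger than a bin comes from a single record, which we fetch. The packing needs a $(c+1)$-st bin only if the total is nearly $\frac{c+1}2\log\Lambda$. App. C completes the proof.

**Corollary 1 (Equal Client Sizes).** *Let $N=Kn$ and choose uniformly among allocations with $n$ records per client. Let $\bar q_b$ be the probability that $b$ fixed clients are ready. If every minimal ready set has at most $R$ records and $2b\le c$, then*
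$$\Pr(D>c)\le2\exp\{-\tfrac14\kappa_cK\,\bar q_b^{\,2/(c+1)}\}+Ke^{-n/(8R^2)}.$$

For a CI query, $R$ is the sum of its thresholds. With fixed thresholds, the last term vanishes once $n/\log K\to\infty$.

When $b_*$ is bounded, (3) gives $D\le2b_*$ with high probability. The next theorem, proved in App. D, allows any $b_*$.

**Theorem 2 (First-Moment Law at Every Depth).** *For all $N$, $K$ and $\mathcal U$,*
$$\Pr(D<b_*)<\tfrac12,\qquad \Pr(D>256\,b_*)\le e^{-\sqrt K/16}.$$
*If $K/b_*\to\infty$, then $D\le(3+o(1))b_*$ with probability $1-o(1)$.*

**Remark 2 (No logarithmic loss).** The quantity $b_*$ counts whole coalitions and ignores their overlaps. It still determines the median depth up to an absolute constant. Expectation-threshold theorems, in contrast, must account for substructures and in general lose a logarithm.

### 4.3 How Far Two Allocations Can Disagree

**Theorem 3 (Concentration).** *For every readiness rule and every $j\ge1$,*
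$$\operatorname{Var}D\le2\,\mathbb ED,\qquad \Pr(D\le j)\Pr(D>j)\le2j\Pr(D=j).\tag{5}$$
*If $D_{\mathfrak F}$ is the least depth in a non-empty family of pooled-ready repairs with at most $k$ queries each, then $\operatorname{Var}D_{\mathfrak F}\le2k\,\mathbb ED_{\mathfrak F}$.*

*Proof idea.* Reshuffling the records of two clients raises the depth by at most one. It can do so only if exactly one of them is in a chosen optimal coalition. App. E combines this with a spectral gap.

**Theorem 4 (Doubling Law).**

*(a) There is a function $\omega(K)\to0$ such that, for all $N$ and $\mathcal U$, the depths $D,D'$ under two independent allocations satisfy $\Pr(D'>2D)\le\omega(K)$.*

*(b) Let $K\to\infty$, with $N$ and $\mathcal U$ varying arbitrarily. If $D$ converges in distribution to a law on the positive integers, its support is an interval $\{b,\dots,c\}$ with $b\le c\le2b$. Every such interval occurs for a single CI query with unit thresholds.*

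**Remark 3 (What chance can change).** A test may need three hospitals under a fixed share of allocations and six under another. It must then also need four, and five, under fixed shares. The share under which it needs seven or more tends to zero.

*Proof idea.* Thm. 1 handles bounded depths, and Thm. 3 handles large depths and excludes gaps. App. F gives the details.

### 4.4 When Repair Ordering Is Recovered

**Corollary 2 (Recovery at Twice the Depth).**

*(a) If $\rho^{(b)}(\mathcal Q)\ge\varepsilon>0$, then*
$$\rho^{(2b)}(\mathcal Q)\ge1-2|\mathcal Q|\exp\{-\kappa_{2b}(\varepsilon^2K)^{1/(2b+1)}\}.$$

*(b) Suppose the pooled-ready admissible queries use $L$ distinct readiness rules. For independent allocations $\chi,\chi'$, with probability at least $1-L\omega(K)$,*
$$\mathrm{cost}^{(2b)}_{\chi'}\le\mathrm{cost}^{(b)}_\chi\quad\text{for every }b\ge1.$$

**Remark 4 (Which reversals are shallow).** On a fixed task, suppose a cheapest repair has local readiness much larger than $K^{-1/2}$. Its readiness at depth two tends to one, so any advantage of a costlier repair vanishes there. A reversal can persist at depth two only when every cheapest repair has local readiness $O(K^{-1/2})$.

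## 5 Conclusion

Random allocations of the same records agree on formation depth up to a factor of two, and this factor is optimal for a single CI query. The depth is also determined, up to a constant factor, by counting ready coalitions in expectation.

Three limits remain. Our constants $\kappa_c$ are too small to certify the $K=32$ experiments that prompted the question. For unbounded $b_*=o(K)$ we prove the first-moment factor $3+o(1)$, and leave $2+o(1)$ open. Finally, the results concern support under random allocation, and do not address adversarial allocation or errors in surfaced CI labels.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. They have not been independently refereed.

# Appendix

## A Proof of the Comparison

In both models, different records have independent sets of holders. We change the model one record at a time. Fix the holders of every record except $t$. If a cover exists when nobody holds $t$, the law of its holders is irrelevant.

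Otherwise, let $H$ be the union of all $C$ for which some $F$ satisfies
$$|C|\ge b,\qquad |C|+|F|\le c,\qquad F\cup\{t\}\cup\bigcup_{k\in C}S_k\in\mathcal U.$$
The set $H$ does not depend on the holders of $t$. A cover exists exactly when a member of $H$ holds $t$.

Either $H$ is empty or $|H|\ge b$. In both cases, Bernoulli's inequality gives
$$1-(1-p)^{|H|}=1-(1-br)^{|H|/b}\le|H|r.$$
The left side is the probability of a cover in the independent model. The right side is its probability in the partial allocation. This proves Prop. 1. □

## B Proof of the Selection Proposition

Put $\lambda:=\log\Lambda$ and $\eta:=1/(c+2)$. Take $A_c$ large enough that $\eta\lambda\ge2(1+\log c)$. App. B.4 imposes one more lower bound on $A_c$. Since $2b\le c$,
$$(c+1-b)(1-\eta)\ge\frac{c+1}2.\tag{6}$$

### B.1 A Planted Process

We define a law $Q$ on $c$ subsets $Y_1,\dots,Y_c$ of $[N]$, called *slots*. Their membership bits are drawn record by record, and in slot order within each record.

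The *ratio* of a bit is the conditional probability of its realised value under $Q$, divided by the Bernoulli$(p)$ probability of that value. The *load* $\ell_j$ is the sum of the log-ratios of the bits of slot $j$ drawn so far.

The process maintains sets $F\subseteq W\subseteq[N]$, initially empty, and a set of *open* slots, initially $1,\dots,b$. A *unit* is an open slot or a record in $F$.

Just before record $t$, let $u$ be the probability that $W$ becomes ready when a $\mu_s$-subset of $\{t,\dots,N\}$ is added. Let $u^+$ and $u^-$ be this probability conditional on including and on excluding $t$. Initially $u=q$, and always
$$u=su^++(1-s)u^-,\qquad u^-\le u\le u^+\le1.$$
Define the *size* of the record by $w:=\log(bu^+/u)\ge0$, and put $\pi:=su^+/u$. Slot $j$ *has room* if $\ell_j+w\le\lambda$. There are three rules.

- **Light record, $w\le\eta\lambda$.** While fewer than $b$ open slots have room, open the next slot. Take the first $b$ open slots with room. Draw their bits from the product Bernoulli$(p)$ law, reweighted by $u^+/u$ if some bit is $1$ and by $u^-/u$ otherwise. Add $t$ to $W$ if one of these bits is $1$.
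- **Heavy record, $\eta\lambda<w\le\lambda$.** Take the first open slot with room, or the next unopened slot if there is none. Set its bit to $1$ with probability $\pi$. In that case add $t$ to $W$, and open the slot if it is unopened.
- **Oversize record, $w>\lambda$.** Add $t$ to both $W$ and $F$.

The process *aborts* if a rule calls for an unopened slot or an addition to $F$ when $c$ units already exist. All unspecified bits, including those after an abort, are Bernoulli$(p)$. The whole history is a function of $(Y_1,\dots,Y_c)$.

Under $Q$ the value $u$ stays positive. If there is no abort, its final value is therefore $1$, and $W$ is ready. The open slots and $F$ then form a $(b,c)$-cover.

### B.2 Load Bounds

For a light record, let $v_i$ be the mean of the reweighting factor under the product law, given the first $i$ chosen bits. The $i$-th ratio is $v_i/v_{i-1}$. It equals $1$ if an earlier chosen bit is $1$.

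Otherwise $v_{i-1}=(s'u^++(1-s')u^-)/u$ for some $s'$ with $s/b\le p\le s'\le s$. Hence $v_{i-1}\ge1/b$. As $v_i\le u^+/u$, each ratio is at most $e^w$. The product of the $b$ ratios is exactly the factor by which $u$ changes.

For a heavy record, the ratios of the values $1$ and $0$ are
$$\frac\pi p\in\Big[\frac{e^w}b,\ e^w\Big],\qquad \frac{1-\pi}{1-p}=\frac{(1-s)u^-}{(1-p)u}\le\frac{u^-}u\le1.\tag{7}$$

It follows that unopened slots have load at most $0$, and that
$$\ell_j\le\lambda\quad\text{for all }j\text{ at all times}.\tag{8}$$
Let $\nu$ count the heavy and oversize records added to $W$ so far, and let $w_f$ be the size of record $f$. By induction, between records we have
$$\sum_{j=1}^c\ell_j+\sum_{f\in F}w_f\le\log(u/q)+\nu\log b.\tag{9}$$

### B.3 A Good Event

A light or heavy record enters $W$ with conditional probability $\pi$. The conditional mean increment of $\log u$ is
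$$\pi\log\frac\pi s+(1-\pi)\log\frac{1-\pi}{1-s}\ \ge\ \max\{0,\ \pi(w-\log b-1)\}.$$
An oversize record increases $\log u$ by $w-\log b$. Heavy and oversize records satisfy $w-\log b-1\ge\eta\lambda/2$.

Up to the end or the abort, the total increment is at most $\log(1/q)\le(c+1)\lambda/2$. The final count therefore satisfies $\mathbb E_Q\nu\le(c+1)/\eta$. With $\nu_0:=4(c+1)(c+2)$, Markov's inequality gives $Q(\nu>\nu_0)\le1/4$.

A *checkpoint* is the start of the process or a moment just after a unit is created. There are at most $c$ checkpoints, and they are stopping times. Each $e^{-\ell_j}$ is a non-negative $Q$-supermartingale, because an inverse ratio has conditional mean at most one.

Put $a:=\log(4c^2)$. By the maximal inequality, a given load later falls more than $a$ below its value at a given checkpoint with probability at most $e^{-a}$. Let $G$ be the event that $\nu\le\nu_0$ and that no such fall occurs for any slot or checkpoint. Then $Q(G)\ge1/2$.

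### B.4 The Packing Does Not Abort

Suppose that $G$ holds and the process aborts. Consider $c+1$ *objects*: the $c$ units and the current record, which we regard as created last. The *weight* of a slot is its current load, and that of a record is its size. For an object $x$, put
$$z_x:=\text{weight}(x)+3a+\log b.$$
Every load is at least $-a$, including those of unopened slots. In particular $z_x\ge0$. By (9) and $u^+\le1$,
$$\sum_xz_x\le\log(1/q)+(\nu_0+1)\log b+ca+(c+1)(3a+\log b).\tag{10}$$
We claim that
$$\sum_xz_x\ge\frac{c+1}2\lambda=\log(1/q)+\frac{c+1}2\log A_c.\tag{11}$$
Since $b\le c$, these inequalities contradict each other once $A_c$ is large enough in terms of $c$.

If the current record is light, at most $b-1$ units are slots with room. At least $c+1-b$ units therefore have weight above $(1-\eta)\lambda$, and (6) gives (11).

Now suppose the current record is not light. Let $\sigma$ be the last checkpoint at which the light rule opened a slot, or the start if there is none. Call the units existing at $\sigma$ *old*, and all other objects *new*.

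At $\sigma$, at most $b$ open slots have load at most $(1-\eta)\lambda$. This is clear at the start. Otherwise it holds because every such slot has room for a light record, and fewer than $b$ open slots had room just before the opening. Choose exactly $b$ old slots that include these, and call them *exceptional*. On $G$, every other old unit has $z_x\ge(1-\eta)\lambda$.

If $x$ is new and $y$ was created before $x$, then
$$z_x+z_y\ge\lambda.\tag{12}$$
This is immediate if either object is an oversize record. Otherwise $x$ arose from a heavy record, of size $w'$, for which the open slot $y$ had no room. At that time $\ell_y+w'>\lambda$, which settles the case where $x$ is the current record. If $x$ is a slot, (7) shows that its load on opening was at least $w'-\log b-a$. That moment is a checkpoint, so each of the two loads later falls by at most $a$. This proves (12).

Let $z_*:=\min_xz_x$. If $z_*\ge\lambda/2$, then (11) holds. Otherwise the minimum is attained by a new object or an exceptional slot.

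- **A new object attains it.** By (12), the other $c$ objects have $z_x\ge\lambda-z_*$. The sum is at least $z_*+c(\lambda-z_*)\ge(c+1)\lambda/2$.
- **An exceptional slot attains it.** The $c+1-b$ non-exceptional objects have $z_x\ge\min\{(1-\eta)\lambda,\lambda-z_*\}$. If the first term is smaller, use (6). Otherwise the sum is at least $bz_*+(c+1-b)(\lambda-z_*)$, which is at least $(c+1)\lambda/2$ because $c+1-b\ge b$.

This proves (11). Hence $Q$-almost every outcome in $G$ admits a $(b,c)$-cover.

### B.5 From the Planted Law to Independent Sets

Expectations now refer to independent $\mu_p$-sets. Extend the conditional laws of $Q$ to zero-probability histories by Bernoulli$(p)$. The density of $Q$ is $g=\prod_je^{\ell_j}$, with final loads.

For $J\subseteq[c]$, (8) gives $g\le\Lambda^{|J|}\prod_{j\notin J}e^{\ell_j}$. With $(Y_j)_{j\in J}$ fixed, the last product has mean one: sum out the remaining bits in reverse order. So $f:=g\mathbf 1_G$ satisfies
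$$f_J:=\mathbb E[f\mid(Y_j)_{j\in J}]\le\Lambda^{|J|},\qquad \mathbb Ef_J^2\le\Lambda^{|J|}Q(G).$$

Let $M:=\lceil c\Lambda\rceil$, and index the given sets as $S_{j,i}$ with $j\in[c]$ and $i\in[M]$. Define
$$Z:=M^{-c}\sum_{i_1,\dots,i_c\in[M]}f(S_{1,i_1},\dots,S_{c,i_c}).$$
Then $\mathbb EZ=Q(G)$. A pair of index vectors agreeing exactly on $J$ contributes $\mathbb Ef_J^2$, and such pairs form a fraction at most $M^{-|J|}$ of all pairs. Thus
$$\mathbb EZ^2\le Q(G)(1+\Lambda/M)^c\le e\,Q(G).$$
Cauchy–Schwarz gives $\Pr(Z>0)\ge Q(G)/e>1/6$. A cover exists whenever $Z>0$, which proves Prop. 2. □

## C Proof of the Optimal Recovery Bound

**Proof of Thm. 1.** We may assume $K>c$, since $D\le K$. Take $r$ and $p$ as in Prop. 1, so that $s=br$ in Prop. 2. Divide $K$ independent $\mu_p$-sets into batches of size $c\lceil c\Lambda\rceil\le2c^2\Lambda$. Each full batch independently contains a cover with probability at least $1/6$. By Prop. 1, a partial allocation of rate $r$ has no cover with probability at most
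$$(5/6)^{K/(2c^2\Lambda)-1}\le2\exp\{-\kappa_cK\mu_{br}(\mathcal U)^{2/(c+1)}\},\qquad\kappa_c:=\frac1{12c^2A_c}.\tag{13}$$
Taking $r=1/K$ proves (2). Inequality (3) follows from $q_b\ge\Xi_bK^{-b}$.

For the converse,
$$q_b\ge q_1=\big(1-(1-1/K)^m\big)^{c+1}\ge(m/2K)^{c+1}.$$
If the $(c+1)m\le K/2$ records go to distinct clients, then $D=c+1$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, this has probability at least $\exp\{-(c+1)^2m^2/K\}$. Combining the two bounds gives (4). □

**Proof of Cor. 1.** Again assume $K>c$. Put $\delta:=1/(2R)$ and draw a partial allocation of rate $r:=(1-\delta)/K$. By Bernstein's inequality, some client receives more than $n$ records with probability at most $Ke^{-\delta^2n/2}$.

If that happens, draw a fresh uniform equal-size allocation. Otherwise fill the clients to size $n$ uniformly with the unassigned records. The resulting law is invariant under permutations of the records, so it is uniform on equal-size allocations. In the second case, any cover is preserved.

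A binomial law with integer mean has that mean as a median (Kaas & Buhrman, 1980). So a $\mu_{b/K}$-set has at least $bn$ records with probability at least $1/2$, and $\mu_{b/K}(\mathcal U)\ge\bar q_b/2$. Deleting each record with probability $\delta$ preserves a given minimal ready subset with probability at least $1-R\delta=1/2$. Hence $\mu_{br}(\mathcal U)\ge\bar q_b/4$. Now apply (13). □

## D Proof of the First-Moment Law

The first inequality of Thm. 2 follows from (1). Put $b:=b_*$ and $x:=K/b$. If $x<256$, then $D\le K<256b$, so assume $x\ge256$. Define $p$ by $(1-p)^b=1-b/K$, and fix $\Lambda>1$.

Consider bits indexed by $[b]\times[N]$ in lexicographic order, forming $b$ *layers*. A full assignment is *good* if the records having a $1$ in some layer form a ready set. The *value* of an initial partial assignment is the probability that independent Bernoulli$(p)$ bits complete it to a good one. The empty assignment has value $q_b$.

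We extend the assignment by trials, each using a fresh $\mu_p$-set. Let $v$ be the value at the start of a trial. Copy the set's membership bits, in order, into the unassigned positions of the first incomplete layer. The trial ends in one of three ways.

- **Boost.** Before copying each bit, check whether setting it to $1$ would make the value at least $\Lambda v$. If so, set it to $1$, fetch its record, and stop.
- **Completion.** The layer ends without a boost, with value at least $v/2$.
- **Failure.** The layer ends with value below $v/2$. Undo the trial.

Stop the value just before a boost, or at the end of the layer. The stopped value has mean $v$ and is at most $\Lambda v$. Thus $v\le\Lambda v\Pr(\text{success})+v/2$, and each trial succeeds with conditional probability at least $1/(2\Lambda)$.

There are at most $b$ completions. As the value never exceeds one, the number of boosts is at most
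$$B:=\Big\lfloor\frac{\log(2^b/q_b)}{\log\Lambda}\Big\rfloor\le\frac{b\log(11x)}{\log\Lambda},$$
where we used $1/q_b\le2\binom Kb\le2(ex)^b$.

After at most $b+B$ successes the assignment is full. Its value is positive, so it is good. Each layer used at least one successful set, so the successful sets and fetched records form a $(b,b+2B)$-cover. By Prop. 1,
$$\Pr(D>b+2B)\le\Pr\{\mathrm{Bin}(K,1/(2\Lambda))<b+B\}.$$

Take $\Lambda=\sqrt x$. Then $B\le3b$, and the binomial mean is $b\sqrt x/2\ge8b$. Chernoff's bound gives $\Pr(D>7b)\le e^{-b\sqrt x/16}\le e^{-\sqrt K/16}$.

If $x\to\infty$, take $\Lambda=xe^{-\sqrt{\log x}}$ instead. Then $B\le(1+o(1))b$, while the binomial mean divided by $b$ tends to infinity. This proves the last assertion. □

## E Proof of Concentration

Let $\chi^{ii'}$ be obtained by reallocating each record held by client $i$ or $i'$ independently and uniformly between those two. Bristiel & Caputo (2021, Thm. 1.4) show that the spectral gap of these updates does not depend on $N$. With unit rate for every pair, the gap for one record is $K/2$. Since $(\chi,\chi^{ii'})$ is exchangeable, their inequality reads
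$$\operatorname{Var}\phi\le\frac2K\sum_{i<i'}\mathbb E\big(\phi(\chi^{ii'})-\phi(\chi)\big)_+^2\quad\text{for all }\phi:[K]^N\to\mathbb R.\tag{14}$$

Fix an optimal coalition $C$ for $\chi$. If it contains both or neither of $i,i'$, its records do not change. Otherwise $C\cup\{i,i'\}$ is ready after the update and has size $D+1$. So the depth rises by at most one, and can rise for at most $DK$ pairs. Taking $\phi=D$ and $\phi=\mathbf 1[D>j]$ in (14) gives (5).

For $D_{\mathfrak F}$, fix an optimal repair and an optimal coalition for each of its queries. The depth again rises by at most one, and for at most $kD_{\mathfrak F}K$ pairs. This proves Thm. 3. □

## F Proof of the Doubling Law and Repair Recovery

**Proof of Thm. 4(a).** Fix an integer $T\ge1$ and write $\bar D:=\mathbb ED$. If $D'>2D$, then $D<2\bar D/3$ or $D'>4\bar D/3$. Chebyshev's inequality and (5) give $\Pr(D'>2D)\le18/\bar D$. This is at most $18/T$ when $\bar D\ge T$.

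If $\bar D<T$, then $\Pr(D>T^2)\le1/T$. For $b\le\min\{T^2,K\}$, put $\varepsilon:=\Pr(D\le b)$. By (1) and (3),
$$\Pr(D=b)\Pr(D'>2b)\le2\varepsilon\exp\{-\kappa_{2b}(K\varepsilon^2)^{1/(2b+1)}\}\le\frac{\gamma_b}{\sqrt K},$$
where $\gamma_b:=\sup_{y\ge0}2y\exp\{-\kappa_{2b}y^{2/(2b+1)}\}<\infty$. We may therefore take
$$\omega(K):=\inf_{T\ge1}\Big(\frac{18}T+\frac1{\sqrt K}\sum_{b\le T^2}\gamma_b\Big),$$
which tends to zero. □

**Proof of Thm. 4(b).** Let $b$ be the least point of the limiting support. By (1) and (3), $\Pr(D>2b)\to0$, so the largest point $c$ is at most $2b$. For $b<j<c$, the product $\Pr(D\le j)\Pr(D>j)$ has a positive limit. By (5), so does $\Pr(D=j)$.

Conversely, fix $b\le c\le2b$. Take a query with unit thresholds and $c$ cells. Of these, $2(c-b)$ are *large*, with $\lfloor\sqrt K\rfloor$ records each, and $2b-c$ have one record each.

With probability $1-O(K^{-1/2})$, no client holds three records and no record from a one-record cell shares its client. Join two large cells when some client meets both. On the preceding event, $D$ equals $c$ minus the matching number of this graph.

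For each pair of records in different large cells, consider the indicator that they share a client. There are $O(K)$ indicators, each of mean $1/K$. Each is jointly independent of all but $O(\sqrt K)$ others, and two overlapping pairs both share a client with probability $K^{-2}$. The Chen–Stein process bound (Arratia et al., 1989, Thm. 2) puts these indicators within total variation $O(K^{-1/2})$ of independent Poisson variables.

The graph thus converges in law to one with independent edges of probability $1-e^{-1}$. Every matching number from $0$ to $c-b$ has positive limiting probability, so the limiting support of $D$ is $\{b,\dots,c\}$. □

**Proof of Cor. 2.** For (a), each $I\in\mathcal Q$ has $\Pr(D_I\le b)\ge\varepsilon$. Apply (1) and (3), and take a union bound over $\mathcal Q$.

For (b), Thm. 4(a) gives $D'_I\le2D_I$ for all pooled-ready queries with probability at least $1-L\omega(K)$. On this event, every query answered at depth $b$ under $\chi$ is answered at depth $2b$ under $\chi'$. A protocol for the first interface can then be run on the second at the same cost, by treating the additional answers as abstentions. □
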